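# Two Arms Suffice: the Online Coase Theorem with Many Victims

Claude

*Autonomous unpublished manuscript*

## Abstract

The online Coase theorem of Scheid et al. (2024b) states that a polluter and a victim, both bandit learners, reach the social optimum if the victim can offer a payment on one arm per round. We ask how many arms an offer must name when there are several victims. We first show that one is not enough. With two victims and three arms, no-regret play can be forced to lose a constant fraction of the welfare. The classical remedy is a full payment schedule, which may name all arms but one. We prove that two arms per offer always suffice, whatever the numbers of victims and arms. More generally, exactly $s+1$ arms are needed if no group of $s$ victims should regret a side deal with the polluter. With one arm fewer, the best guarantee is exactly a fraction $s/(s+1)$ of the optimal welfare. We then give a decentralized policy that learns such offers from private bandit feedback, at the rate in the horizon obtained for a single victim.

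## 1 Introduction

Coase (1960) argued that once property rights are assigned, the parties to an externality can bargain their way to the social optimum. Scheid et al. (2024b) proved a version of this claim for players who must learn their own rewards. An upstream player owns a bandit instance, and his choice of arm affects a downstream player. At each round she names one arm and a payment for pulling it. If both players have sublinear regret, then so does the social welfare.

Pollution usually has more than one victim, and victims may disagree about what the polluter should do. The following example runs through the paper.

**Example 1.** A factory is surrounded by $n\ge2$ towns. It can dilute its waste over the whole region (arm $0$) or dump it next to town $j$ (arm $j\in\{1,\dots,n\}$). The factory's reward is $0$ on every arm. For some $\varepsilon\in(0,1/n)$, the reward of town $i$ is
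$$w_i(0)=1-\varepsilon,\qquad w_i(i)=0,\qquad w_i(j)=1\quad\text{for } j\notin\{0,i\}.$$
Dilution is the social optimum, since $n(1-\varepsilon)>n-1$. Every town would prefer the waste to be dumped on a neighbor.

When rewards are known, this is a menu auction. Its standard solution, the truthful equilibrium of Bernheim and Whinston (1986), is efficient. In Example 1, however, it has each town quote a price on $n$ of the $n+1$ arms. This is far from the single quote of the online Coase theorem.

<p align="center"><i>How many arms must an offer name for the Coase theorem to hold among many learning victims?</i></p>

Our contributions are the following.

- **One arm fails.** With two victims and single-arm offers, no-regret play may lose arbitrarily close to half of the welfare (Theorem 1). A linear loss remains even if the victims only control their external regret (Theorem 2).
- **Two arms suffice.** For any numbers of victims and arms, there is an efficient equilibrium in which each victim names at most two arms, and only three arms are named in total (Theorem 3). To our knowledge this is new even for static menu auctions.
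- **The threshold for groups.** Stability against side deals by up to $s$ victims is compatible with efficiency on all instances exactly when offers may name $s+1$ arms. With $s$ arms, the optimal welfare guarantee is $s/(s+1)$ (Theorems 1 and 3, Proposition 1).
- **Learning.** Victims who see neither each other's rewards nor each other's offers can learn such equilibria against a learning polluter (Theorem 4). If he runs UCB, all regrets are $\tilde O(T^{3/4})$.

## 2 Setup and Inefficiency of Single-Arm Offers

### 2.1 Bandit game

One upstream player (he) and $n$ downstream players, called *victims* (she), interact for $T$ rounds. The action set $\mathcal A$ has $K\ge2$ arms, and the upstream player holds the property rights.

At each round, every victim $i\in[n]$ simultaneously chooses an arm $B_i$ and an *offer* $\theta_i\in\mathbb R_+^{\mathcal A}$. The upstream player sees the offers and chooses an arm $A$. He receives a reward with mean $u(A)$. Victim $i$ receives a reward with mean $v_i(A,B_i)$ and pays him $\theta_i(A)$. She observes only $A$ and her own reward.

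An offer is *$m$-sparse* if it has at most $m$ nonzero coordinates. The game of Scheid et al. (2024b) is the case $n=m=1$.

**H1.** All means lie in $[0,1]$. Rewards are drawn independently across rounds from fixed $1$-sub-Gaussian distributions.

Let $w_i(a)=\max_b v_i(a,b)$. For $S\subseteq[n]$, define the following functions on $\mathcal A$:
$$w_S=\sum_{i\in S}w_i,\qquad \sigma=u+\sum_{i\in[n]}\theta_i,\qquad \sigma_{-S}=u+\sum_{i\notin S}\theta_i .$$
We write $\sigma_{-i}$ for $\sigma_{-\{i\}}$. The social welfare is $W=u+w_{[n]}$, and $W^\star=\max W$.

**Players' goals.** The upstream player's regret in a round is $r^{\rm up}=\max\sigma-\sigma(A)$. Given the other offers, victim $i$ must pay $\max\sigma_{-i}-\sigma_{-i}(a)$ to make $a$ optimal for him. Her benchmark and her regret in the round are therefore
$$\mu_i=\max(\sigma_{-i}+w_i)-\max\sigma_{-i},\qquad r^i=\mu_i-\big(v_i(A,B_i)-\theta_i(A)\big). \tag{1}$$
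The benchmark needs only a single-arm offer, so it does not depend on $m$. We denote the expected sums over the $T$ rounds by $\mathfrak R^{\rm up}$ and $\mathfrak R^i$. For $n=1$, these are the regrets of Scheid et al. (2024b).

**Side deals and welfare efficiency.** A group $S$ of victims could renegotiate with the upstream player while the other offers stay in place. The joint gain they forgo in a round is
$$g^S=\max(\sigma_{-S}+w_S)-\sigma_{-S}(A)-\sum_{i\in S}v_i(A,B_i)\ \ge 0. \tag{2}$$
Its expected sum $\mathfrak G^S$ is the *group regret* of $S$. Note that $\mathfrak G^\varnothing=\mathfrak R^{\rm up}$, and that $\mathfrak G^{[n]}$ is the social welfare regret $\mathfrak R^{\rm sw}$. Policies are *welfare efficient* if $\mathfrak R^{\rm sw}=o(T)$.

**Lemma 1.** *In every round and for every $i$,*
$$r^{\rm up}+r^i=g^{\{i\}}+(\max\sigma-\max\sigma_{-i}),$$
*and both terms on the right are nonnegative.*

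For $n=1$ this gives $\mathfrak R^{\rm sw}\le\mathfrak R^{\rm up}+\mathfrak R^1$, the inequality behind the online Coase theorem. For $n\ge2$ it only controls groups of size one.

### 2.2 Inefficiency despite property rights

The two results below hold for arbitrary policies. They apply even if the players know all the means, see all offers and share randomness. Let $N_0$ be the number of rounds with $A=0$.

**Theorem 1.** *Let $m\ge1$ and consider Example 1 with $n=m+1$. If all offers are $m$-sparse, then*
$$\frac\varepsilon2\,\mathbb E[N_0]\le(n+1)\mathfrak R^{\rm up}+\sum_{i=1}^n\mathfrak R^i+\sum_{|S|=m}\mathfrak G^S .$$
*In particular, if the regrets on the right are $o(T)$, the average welfare converges to $\frac{m}{(m+1)(1-\varepsilon)}W^\star$.*

For $m=1$, Lemma 1 bounds the last sum by individual regrets. With two victims and single-arm offers, no-regret players thus almost never play the social optimum. As $\varepsilon\to0$, they lose half of the welfare.

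The failure persists under a weaker benchmark than (1). Define the *external regret*
$$\mathfrak R^i_{\rm ext}=\sup_{\theta',b}\ \mathbb E\sum_{t=1}^T\Big[v_i(A_t',b)-\theta'(A_t')-v_i(A_t,B_{i,t})+\theta_{i,t}(A_t)\Big]\ \le\ \mathfrak R^i .$$
Here $\theta'$ is a fixed single-arm offer, $b$ is a fixed arm, and $A'_t$ maximizes $\sigma_{-i,t}+\theta'$, with ties broken against victim $i$.

**Theorem 2.** *Consider Example 1 with $n=2$ and $\varepsilon=7/15$. If all offers are $1$-sparse, then*
$$\mathfrak R^1_{\rm ext}+\mathfrak R^2_{\rm ext}+3\,\mathfrak R^{\rm up}+16\,\mathfrak R^{\rm sw}\ \ge\ \frac{2T}{75}.$$

Taking turns or correlating the offers therefore does not restore efficiency.

## 3 Online Property Game with Sparse Offers

### 3.1 Sparse equilibria

We first study a single round with known means, in which each victim plays her best arm against the upstream arm $a$. The pair $(a,\theta)$ is an *equilibrium* if $r^{\rm up}=r^1=\dots=r^n=0$. It is *$s$-stable* if, in addition, $g^S=0$ whenever $|S|\le s$. By Lemma 1, every equilibrium is $1$-stable. For $s\ge1$, the same lemma shows that $(a,\theta)$ is an $s$-stable equilibrium if and only if
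$$a\in\operatorname{argmax}(\sigma_{-S}+w_S)\ \text{ for all }|S|\le s,\qquad \max\sigma_{-i}=\max\sigma\ \text{ for all } i. \tag{3}$$

The second condition explains why offers on unplayed arms matter. A victim keeps paying only if the upstream player has an equally good *fallback* arm on which she pays nothing. Each paying victim may need her own fallback, supported by the others. This suggests that offers must grow with $n$, but a constant number of fallbacks turns out to be enough.

**Theorem 3.** *Let $s\ge1$, let $u,w_1,\dots,w_n\in[0,1]^{\mathcal A}$, and let $a^\star$ maximize $W$. There are a set $P\ni a^\star$ of at most $s+2$ arms and a vector $\pi\in\mathbb R^n_+$ such that the offers*
$$\theta_i(x)=(w_i(x)-\pi_i)^+\,\mathbf 1\{x\in P\} \tag{4}$$
*are $(s+1)$-sparse and $(a^\star,\theta)$ is an $s$-stable equilibrium. They can be computed in polynomial time. In particular, an efficient equilibrium with $2$-sparse offers always exists.*

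Victim $i$ earns $\pi_i$ in this equilibrium. She also earns $\pi_i$ if any other of her positive offers is accepted, so the equilibrium does not rely on offers she would be sorry to honor.

The construction starts from a truthful equilibrium and finds the group of at most $s$ victims with the most attractive side deal. It keeps the optimal arm, the arm of that side deal and one fallback per member of the group. All victims then lower their payments as far as these arms allow. The members of the group cannot lower theirs, and this turns out to keep every other side deal unprofitable.

**Example 1 (continued).** In the truthful equilibrium, each town pays $(n-1)\varepsilon$ for arm $0$. The proof of Theorem 1 shows that if all towns pay for arm $0$ in an equilibrium, then each of them names $n$ arms. Sparsity therefore requires changing who pays. The following offers form an equilibrium.

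| | arm $0$ | arm $1$ | arm $2$ |
|---|---|---|---|
| town $1$ | $(n-1)\varepsilon$ | $0$ | $n\varepsilon$ |
| town $2$ | $(n-1)\varepsilon$ | $n\varepsilon$ | $0$ |
| each other town | $0$ | $\varepsilon$ | $\varepsilon$ |

The factory collects $2(n-1)\varepsilon$ on each of the three arms and plays arm $0$.

The next result shows that Example 1 is the worst case when one arm is missing.

**Proposition 1.** *Let $m\ge1$. Every instance with means in $[0,1]$ has an $m$-stable equilibrium $(a,\theta)$ with $m$-sparse offers and $W(a)\ge\frac m{m+1}W^\star$.*

We can now describe all values of $m,s\ge1$. Require sublinear individual regrets, and sublinear group regrets for groups of size at most $s$.

| Arms per offer | Fraction of $W^\star$ that informed players can sustain on every instance |
|---|---|
| $m\ge s+1$ | $1$ |
| $m=s$ | exactly $s/(s+1)$ |
| $m<s$ | on some instances, no play meets the requirements |

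For the last row, take $n=m+1\le s$ in Theorem 1. The requirements then include $\mathfrak R^{\rm sw}=o(T)$, which that theorem rules out.

### 3.2 Victims' procedure

We now return to unknown means. The upstream player may use any policy with the following property.

**H2.** There is a known $R\ge1$ such that, whatever the victims' policies, the following holds with probability at least $1-1/T$. On every interval $I$ of rounds during which the offers are constant, $\sum_{t\in I}r^{\rm up}_t\le R$.

This replaces the batched regret assumption of Scheid et al. (2024b), which concerns single-arm offers only. The number $R$ plays the role of their $\mathrm CT^\kappa$.

Our algorithm is `SPOT` (SParse Optimistic Transfers). The victims first estimate $u$ by binary search. They then play, in epochs, the equilibrium of Theorem 3 for optimistic estimates of their rewards. A small premium makes the target arm strictly best for the upstream player. Between epochs they exchange estimates through his actions, which all of them observe. Set
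$$J=\lceil\log_2T\rceil+1,\qquad \delta=\sqrt{KJR/T},\qquad\lambda=\log(2nK^2T^2).$$
The subroutines are described in Appendix A.

> **Algorithm 1: `SPOT`, as run by victim $i$**
>
> 1. **Input:** $K,n,T,R,s$ and the rank $i$.
> 2. Run `Search` to obtain a common estimate $\hat u$.
> 3. Set $U_i(a,b)=1$, $\bar w_j(a)=1$ and $k(a)=0$ for all $a,b,j$.
> 4. **Repeat** until round $T$:
>    - (a) Compute $(a,\theta)=\texttt{Sparse-Eq}(\hat u,\bar w,s)$.
>    - (b) Let $j$ be the first victim with $\theta_j(a)>0$. If there is none, set $\theta=0$ and $j=1$.
>    - (c) Add $5\delta$ to $\theta_j(a)$.
>    - (d) Offer $\theta_i$ until $a$ has been played $2^{k(a)}$ times in this epoch. At each round, play $B_i\in\operatorname{argmax}_bU_i(a,b)$. If $A=a$, record the reward and update $U_i(a,B_i)$.
>    - (e) Increase $k(a)$ by one. Each victim $l$ in turn uses `Broadcast` to send $\max_bU_l(a,b)$. The decoded number becomes $\bar w_l(a)$.

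**Theorem 4.** *Assume H1 and H2, let $s\ge1$ and $T\ge25KJR$, and let all victims run `SPOT`. Then all offers are $(s+1)$-sparse, and*
$$\max_i\mathfrak R^i\le\Gamma,\qquad \mathfrak R^{\rm sw}\le n\Gamma,\qquad\max_{|S|\le s}\mathfrak G^S\le n\Gamma,$$
*where*
$$\Gamma=21\sqrt{KJRT}+9nKJ^2R+8K\sqrt{2\lambda T}+2K^2+7 .$$

**Corollary 1.** *Under H1, the upstream UCB policy of Appendix A satisfies H2 with $R=K+4\sqrt{2\lambda KT}$. Against it, Theorem 4 holds with*
$$\Gamma=\tilde O\big((KT)^{3/4}+nK^{3/2}\sqrt T\big).$$

Taking $s=1$ gives the online Coase theorem for any number of victims, with two-arm offers.

**Dependence on the upstream player.** If $R=\tilde O(T^\kappa)$ with $\kappa\in[0,1)$, then $\Gamma=\tilde O(T^{(1+\kappa)/2})$ for fixed $n$ and $K$. This is the exponent in the single-victim bound of Scheid et al. (2024b). For $\kappa>0$, the leading term of $\Gamma$ does not depend on $n$. Against a best-responding upstream player, we may take $R=1$ and the rate is $\tilde O(\sqrt T)$.

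**Scope.** With several victims, low individual regret cannot by itself imply efficiency, however rich the offers are. For instance, if $u=(1,0)$ and $w_1=w_2=(0,2/3)$, making no offer is an inefficient equilibrium. Some coordination is needed, and `SPOT` provides it through a common protocol. The bound on $\mathfrak R^i$ holds even if the other victims broadcast false values, since its proof uses only the accuracy of her own. We do not claim that misreporting is unprofitable.

## 4 Related work

Principal-agent bandit games were studied by Dogan et al. (2023) and Scheid et al. (2024a), and with learning agents by Scheid et al. (2024b) and Liu and Ratliff (2025). The online Coase theorem has been extended to trees of players (Scheid et al., 2025) and studied in Markov decision processes (Helou, 2026). In all these models, each agent is paid by a single principal, so the conflict in Example 1 does not arise.

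Bargaining among three or more parties is a classical difficulty for the Coase theorem (Aivazian and Callen, 1981). Our one-round game is the menu auction of Bernheim and Whinston (1986). Offers of the form $(w_i-\pi_i)^+$, and the constraints on $\pi$ that our construction uses, are theirs. Kirchsteiger and Prat (2001) introduced equilibria with single-arm offers, which they call natural, and showed that these exist and can be inefficient. Theorems 1 and 2 extend this inefficiency to all no-regret play, and Proposition 1 determines its worst case. The main new point is that the gap between these two kinds of equilibria closes at two arms. Restricted message spaces have been studied for other mechanisms by Milgrom (2010) and Dütting et al. (2011).

Several of our learning tools are borrowed. The batched binary search and the premium follow Scheid et al. (2024b); see also Lin and Chen (2025). Computing an equilibrium of an optimistic instance is the method of Jagadeesan et al. (2021) for matching markets. Communication through observed play comes from multi-player bandits (Boursier and Perchet, 2019). The randomized deviation in the proof of Theorem 2 is a standard device for first-price auctions (Syrgkanis and Tardos, 2013).

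## 5 Conclusion

The single-arm offers of the online Coase theorem can fail as soon as there is a second victim. Allowing a second arm restores the theorem for any number of victims. Each further arm buys stability against groups with one more member, and this exchange rate cannot be improved. Sparse equilibria may place the whole payment on a few victims, as in Example 1. How fairly this burden can be shared over time is left open.

## A Algorithmic Subroutines

**Sparse equilibrium.** Given $(u,w)$, let
$$\Delta(x)=W^\star-W(x),\qquad E_x(\pi)=\sum_{i=1}^n(\pi_i-w_i(x))^+ .$$
Let $P$ be a set of arms containing a maximizer $a^\star$ of $W$. Call $\pi$ *feasible on $P$* if $E_x(\pi)\le\Delta(x)$ for all $x\in P$.

Starting from a feasible $\pi$, the operation $\texttt{Raise}(\pi,P)$ increases $\pi_1,\dots,\pi_n$ in turn, each as far as feasibility allows. Each increase is finite, because the constraint at $a^\star$ forces $\pi_i\le w_i(a^\star)$. When coordinate $i$ stops, some $x\in P$ *blocks* $i$, meaning that
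$$E_x(\pi)=\Delta(x)\quad\text{and}\quad\pi_i\ge w_i(x). \tag{5}$$
Since $E_x$ is nondecreasing, (5) remains true after any further feasible increase, and it prevents any further increase of $\pi_i$.

> **Algorithm 2: `Sparse-Eq`$(u,w,s)$** (ties are broken by a fixed rule)
>
> 1. Choose $a^\star\in\operatorname{argmax}W$.
> 2. Set $\pi^\circ=\texttt{Raise}(0,\mathcal A)$. For each $i$, let $c_i$ be an arm that blocks $i$.
> 3. Choose $(S^\star,z)$ to maximize $u(x)+\sum_{i\in S}(w_i(x)-\pi_i^\circ)$ over $|S|\le s$ and $x\in\mathcal A$.
> 4. Set $P=\{a^\star,z\}\cup\{c_i:i\in S^\star\}$ and $\pi=\texttt{Raise}(\pi^\circ,P)$.
> 5. Return $a^\star$ and the offers (4).

For a fixed $x$, step 3 amounts to selecting at most $s$ of the largest positive summands. Each increase in `Raise` is a minimum of at most $K$ explicit thresholds. The algorithm thus runs in polynomial time.

**Search.** For each arm $a$, start from $[\underline\tau,\overline\tau]=[0,1]$ and repeat the following $J$ times. Victim 1 offers the midpoint $p$ on $a$ for $\lfloor2R/\delta\rfloor+1$ rounds. If $a$ is played in at least half of them, set $\overline\tau=p$. Otherwise set $\underline\tau=p$. At the end, set $\hat u(a)=1-\overline\tau$.

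**Broadcast.** The sender rounds her number up to the grid $\{1,\dots,2^J\}/2^J$ and encodes it with $J$ bits. Two fixed arms stand for the bits $0$ and $1$. To send a bit, she offers $2$ on the corresponding arm for $\lfloor2R\rfloor+1$ rounds. Everyone, including the sender, decodes $1$ if the arm for $1$ is played in a majority of these rounds, and $0$ otherwise.

During `Search` and `Broadcast`, the other victims offer nothing, and all victims play arbitrary arms. The outputs depend only on the upstream actions. All victims therefore hold the same $\hat u$ and $\bar w$, and stay synchronized.

**Optimistic indices.** An index $U$ starts at $1$. After the $N$-th recorded reward, with empirical mean $\hat m_N$, it is updated by
$$U\leftarrow\max\Big\{0,\ \min\big\{U,\ \hat m_N+\sqrt{2\lambda/N}\big\}\Big\}.$$
Indices are thus nonincreasing and lie in $[0,1]$. The *upstream UCB policy* keeps one such index $U(a)$ per arm, records all rewards, and plays a maximizer of $U+\sum_i\theta_i$.

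## B Proofs and Technical Results

### B.1 Inefficiency

**Proof of Lemma 1.** Since $\sigma(A)-\theta_i(A)=\sigma_{-i}(A)$, the definitions give
$$r^{\rm up}+r^i=\max\sigma-\max\sigma_{-i}+\max(\sigma_{-i}+w_i)-\sigma_{-i}(A)-v_i(A,B_i).$$
This is the claimed identity. Nonnegativity follows from $\theta_i\ge0$ and $w_i(A)\ge v_i(A,B_i)$. ∎

**Proof of Theorem 1.** Fix a round and set
$$\eta=r^{\rm up}+\sum_i(r^{\rm up}+r^i)+\sum_{|S|=m}g^S .$$
All summands are nonnegative by Lemma 1. It suffices to show that $\eta\ge\varepsilon/2$ whenever $A=0$. Suppose instead that $A=0$ and $\eta<\varepsilon/2$.

*Every town pays.* Fix $i$ and let $S=[n]\setminus\{i\}$, so that $\sigma_{-S}=\theta_i$. Evaluating the maximum in (2) at arm $i$ gives
$$\eta\ge g^S\ge m-\theta_i(0)-m(1-\varepsilon).$$
Hence $\theta_i(0)\ge m\varepsilon-\eta>\eta\ge0$. Since $r^i\le\eta$, it follows that
$$\mu_i\le1-\varepsilon-\theta_i(0)+\eta<1-\varepsilon. \tag{6}$$

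*The fallback of town $i$ is arm $i$.* If $c$ maximizes $\sigma_{-i}$, then $\mu_i\ge w_i(c)$. By (6), this forces $c=i$. Lemma 1 then gives
$$\sigma(i)\ge\max\sigma_{-i}\ge\max\sigma-\eta .$$

*Every other town makes an offer on arm $i$.* For $j\ne i$, evaluating the first maximum in (1) at arm $i$ gives
$$\mu_j\ge1+\sigma(i)-\theta_j(i)-\max\sigma\ge1-\theta_j(i)-\eta .$$
By (6) applied to $j$, we get $\theta_j(i)>\varepsilon-\eta>0$.

Thus $\theta_j$ is positive on arm $0$ and on the $m$ arms $i\in[n]\setminus\{j\}$, which contradicts $m$-sparsity. Summing over rounds and taking expectations proves the inequality. The last claim follows because $W^\star=(m+1)(1-\varepsilon)$ and every arm other than $0$ has welfare $m$. ∎

**Proof of Theorem 2.** Here $w_i(0)=8/15$, $W(0)=16/15$ and $W(1)=W(2)=1$.

Fix a round. Let $x_j$ be the amount of town $j$'s offer, where a zero offer is regarded as placed on arm $0$. For $\{i,j\}=\{1,2\}$, let $D_i$ be the expected payoff of town $i$ if she offers a uniform price $p\in[0,2/3]$ on arm $j$ and the upstream player best responds.

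This deviation always gives a nonnegative payoff. It gives $1-p$ if $p>x_j$. It gives $8/15$ if $p<x_j$ and the offer of $j$ is on arm $0$. Therefore
$$D_i\ge\varphi(x_j)+\psi(x_j)\,\mathbf 1\{j\text{ offers on arm }0\},$$
where, for $x\le2/3$,
$$\varphi(x)=\frac32\int_x^{2/3}(1-p)\,dp=\frac23-\frac32x+\frac34x^2,\qquad\psi(x)=\frac45x .$$
For $x\ge2/3$, we have $\varphi(x)=0$ and $\psi(x)=8/15$. The function $\varphi$ is nonincreasing and $\frac32$-Lipschitz. For all $x\ge0$,
$$\varphi(x)+\psi(x)+x\ge\frac23,\qquad 2\varphi(x)+\psi(x)+x\ge\frac{82}{75}. \tag{7}$$
Indeed, on $[0,2/3]$ the left-hand sides equal $\frac23+\frac3{10}x+\frac34x^2$ and $\frac{82}{75}+\frac32(x-\frac25)^2$. Beyond $2/3$, both are at least $6/5$.

Let $Q=D_1+D_2+\theta_1(A)+\theta_2(A)+3r^{\rm up}\ge0$. If $A=0$, there are three cases.

- Both offers are on arm $0$. The first inequality in (7) gives $Q\ge4/3$.
- One offer, of amount $x$, is on arm $0$, and the other, of amount $x'$, is not. Then $x'\le x+r^{\rm up}$, so $\varphi(x')\ge\varphi(x)-\frac32r^{\rm up}$. The second inequality in (7) gives $Q\ge82/75$.
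- Neither offer is on arm $0$. Then $x_1,x_2\le r^{\rm up}$, so $Q\ge2\varphi(0)=4/3$.

Hence $Q-W(A)\ge2/75$ if $A=0$, and $Q-W(A)\ge-1$ otherwise. The best fixed price does at least as well as the uniform price, so
$$\mathfrak R^1_{\rm ext}+\mathfrak R^2_{\rm ext}+3\mathfrak R^{\rm up}\ge\mathbb E\sum_t\big(Q_t-W(A_t)\big)\ge\frac{2T}{75}-\frac{77}{75}\,\mathbb E[T-N_0].$$
Finally, $\mathbb E[T-N_0]=15\,\mathfrak R^{\rm sw}$ and $77/5\le16$. ∎

### B.2 Sparse equilibria

**Lemma 2.** *Let $s\ge1$, $a\in P\subseteq\mathcal A$, $\pi\in\mathbb R^n$ and $L\in\mathbb R$. Suppose that the offers vanish outside $P$ and that:*

1. *$\sigma(x)\le L$ for all $x\in P$, with equality at $a$;*
2. *$\theta_i(x)\ge w_i(x)-\pi_i$ for all $i$ and $x\in P$, with equality at $a$;*
3. *each $i$ has an arm $f_i\in P$ with $\sigma(f_i)=L$ and $\theta_i(f_i)=0$;*
4. *$u(x)+\sum_{i\in S}(w_i(x)-\pi_i)\le L$ for all $x\in\mathcal A$ and $|S|\le s$.*

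*Then $(a,\theta)$ is an $s$-stable equilibrium with $(|P|-1)$-sparse offers.*

**Proof.** Let $|S|\le s$. The inequality
$$\sigma_{-S}(x)+w_S(x)\le L+\sum_{i\in S}\pi_i$$
holds on $P$ by conditions 1 and 2, with equality at $a$. It holds outside $P$ by condition 4. This proves the first part of (3). Taking $S=\varnothing$ gives $\max\sigma=L$. Condition 3 then gives both the second part of (3) and the sparsity. ∎

**Proof of Theorem 3.** Run Algorithm 2 with the given $a^\star$. It is well defined: the vector $0$ is feasible on $\mathcal A$ because $w_i\ge0$, and $\pi^\circ$ is feasible on $P\subseteq\mathcal A$. Clearly $|P|\le s+2$.

Set $L=W^\star-\sum_i\pi_i$. Using $y^+=y+(-y)^+$, we obtain for $x\in P$
$$\sigma(x)=u(x)+\sum_i(w_i(x)-\pi_i)^+=L-\Delta(x)+E_x(\pi). \tag{8}$$
We check the conditions of Lemma 2.

Feasibility on $P$ and (8) give $\sigma\le L$ on $P$. Since $\Delta(a^\star)=0$, feasibility also gives $E_{a^\star}(\pi)=0$. Hence $\sigma(a^\star)=L$ and $\pi_i\le w_i(a^\star)$ for all $i$. This proves conditions 1 and 2.

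After step 4, each $i$ is blocked by some $f_i\in P$. By (5) and (8), $\sigma(f_i)=L$ and $\theta_i(f_i)=0$. This is condition 3.

For $i\in S^\star$, the arm $c_i$ belongs to $P$ and already blocks $i$ at $\pi^\circ$. Therefore $\pi_i=\pi_i^\circ$ on $S^\star$, while $\pi\ge\pi^\circ$ in all coordinates. For any $x\in\mathcal A$ and $|S|\le s$, the choice of $(S^\star,z)$ now gives
$$\begin{aligned}
u(x)+\sum_{i\in S}(w_i(x)-\pi_i)&\le u(x)+\sum_{i\in S}(w_i(x)-\pi^\circ_i)\\
&\le u(z)+\sum_{i\in S^\star}(w_i(z)-\pi_i^\circ)\\
&=u(z)+\sum_{i\in S^\star}(w_i(z)-\pi_i)\ \le\ \sigma(z)\ \le\ L .
\end{aligned}$$
The last two inequalities use $z\in P$. This is condition 4. ∎

**Proof of Proposition 1.** Let $a^\star$ maximize $W$. If $n=1$, the single offer $\max u-u(a^\star)$ on $a^\star$ satisfies (3). If $2\le n\le m$, apply Theorem 3 with $s=n-1$. The remaining group $[n]$ has no regret because the outcome is efficient. We may therefore assume $n\ge m+1$.

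Call a pair $(a,f)$, with $f:[n]\to\mathcal A$, *admissible* if $f$ takes at most $m+1$ values and $a$ is one of them. Choose an admissible pair that maximizes
$$u(a)+\sum_i\big(w_i(a)-w_i(f(i))\big).$$
Let $L$ be the maximum, and set $P=f([n])$ and $\pi_i=w_i(f(i))$. We have $\pi_i\le w_i(a)$, since otherwise resetting $f(i)=a$ would improve the pair.

Suppose that $S\ne[n]$ and that $f$ takes at most $m$ values on $S$. For any arm $x$, the map equal to $f$ on $S$ and to $x$ elsewhere forms an admissible pair with $x$. Hence
$$u(x)+\sum_{i\in S}(w_i(x)-\pi_i)\le L. \tag{9}$$

For $x\in P$, the set $\{i:w_i(x)>\pi_i\}$ is disjoint from the nonempty set $f^{-1}(x)$, so (9) applies to it. The offers (4) therefore satisfy $\sigma\le L$ on $P$, with equality at $a$. Choose one victim in $f^{-1}(a)$ and increase her offer on each $x\in P\setminus\{a\}$ until $\sigma(x)=L$.

Conditions 1–3 of Lemma 2 now hold with $f_i=f(i)$. Condition 4 holds with $s=m$ by (9), since $m<n$. We have thus built an $m$-stable equilibrium with $m$-sparse offers.

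To bound its welfare, partition $[n]$ into $m+1$ nonempty groups, with $f$ constant on each. For each group $G$, apply (9) to $S=[n]\setminus G$ and $x=a^\star$. Since $L=W(a)-\sum_i\pi_i$, this gives
$$W^\star-W(a)\le w_G(a^\star)-\sum_{i\in G}\pi_i\le w_G(a^\star).$$
Summing over the groups yields $(m+1)(W^\star-W(a))\le W^\star$. ∎

### B.3 Learning

Call an index *accurate* if $|\hat m_N-\text{mean}|\le\sqrt{2\lambda/N}$ at each of its updates. Whether a reward is recorded is determined before it is drawn. The sub-Gaussian tail bound and a union bound over $N\le T$ therefore show that a given index is inaccurate with probability at most $2Te^{-\lambda}=1/(nK^2T)$.

**Lemma 3.** *Consider $K$ arms with accurate indices. Each index is always at least the mean of its arm. Over the first $N$ recorded pulls, the sum of the differences between the index of the pulled arm (before its update) and its mean is at most*
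$$h(N)=K+4\sqrt{2\lambda KN}.$$

**Proof.** The first claim follows from accuracy and H1. The difference is at most $1$ at the first pull of an arm, and at most $2\sqrt{2\lambda/q}$ after $q\ge1$ pulls. An arm pulled $N_b$ times thus contributes at most $1+4\sqrt{2\lambda N_b}$. The Cauchy–Schwarz inequality concludes. ∎

**Lemma 4.** *On the event of H2, every completed broadcast is decoded correctly, and the output of `Search` satisfies*
$$|\hat u(a)-(u(a)+1-\max u)|\le2\delta\quad\text{for all }a.$$

**Proof.** While a bit is sent, every arm other than the offered one costs the upstream player at least $1$. He therefore refuses at most $R$ times out of more than $2R$.

For the search, let $\tau_a=\max u-u(a)\in[0,1]$. If $p<\tau_a-\delta$, each pull of $a$ costs him more than $\delta$. He then pulls it at most $R/\delta$ times, which is less than half of the batch. Likewise, if $p>\tau_a+\delta$, he refuses $a$ in less than half of the batch. Every update thus preserves $\tau_a\in[\underline\tau-\delta,\overline\tau+\delta]$. At the end, $\overline\tau-\underline\tau=2^{-J}\le\delta$, so $|\overline\tau-\tau_a|\le2\delta$. ∎

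**Proof of Theorem 4.**

*Step 1: the offers.* The inputs of `Sparse-Eq` lie in $[0,1]$. By Theorem 3, it returns an $s$-stable equilibrium $(a,\theta)$ of the instance $(\hat u,\bar w)$. The arm $a$ maximizes the welfare of that instance, and the offers are $(s+1)$-sparse and at most $1$.

If nobody pays on $a$, setting $\theta=0$ preserves (3). Indeed, each function in the first condition is unchanged at $a$ and does not increase elsewhere, and the second condition becomes trivial.

The premium either increases a positive coordinate or is the only offer. It therefore preserves sparsity. Since $\delta\le1/5$, every offer made by `SPOT` is at most $2$. In every round, we thus have
$$r^i\le3,\qquad g^S\le1+2n\le3n. \tag{10}$$

Let $\mathcal E$ be the event that the bound in H2 holds and all the victims' indices are accurate. Then $\mathbb P(\mathcal E)\ge1-2/T$. We work on $\mathcal E$ in Steps 2–4.

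Regrets are unchanged when a constant is added to $u$. By Lemma 4, we may therefore compute them as if $\|\hat u-u\|_\infty\le2\delta$. Lemmas 3 and 4 also give $\bar w_i\ge w_i$ at all times.

*Step 2: irregular rounds.* Call a round *regular* if it belongs to step 4(d) of Algorithm 1 and the upstream player pulls the target $a$.

The search takes at most $3KJR/\delta$ rounds. An epoch with $k(a)=k$ starts only after $2^k-1$ regular rounds with target $a$. There are thus at most $KJ$ epochs, and the broadcasts take at most $3nKJ^2R$ rounds.

Within an epoch, the target beats every other arm for the upstream player by at least $5\delta-4\delta=\delta$. By H2, he refuses it at most $R/\delta$ times. The number of irregular rounds is therefore at most
$$4KJR/\delta+3nKJ^2R. \tag{11}$$

*Step 3: regret in a regular round.* Let $a$ be the target, let $\theta$ be the offers before the premium, and set $e_i=\bar w_i(a)-v_i(a,B_i)\ge0$.

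In the instance $(\hat u,\bar w)$, the benchmark of victim $i$ equals $\bar w_i(a)-\theta_i(a)$. Replacing $\bar w_i$ by $w_i$ in (1) does not increase it. Replacing $\hat u$ by $u$ increases it by at most $4\delta$. If another victim pays the premium, the benchmark increases by at most a further $5\delta$. If victim $i$ pays it, her payoff decreases by $5\delta$ instead. In both cases,
$$r^i\le9\delta+e_i. \tag{12}$$

Now let $|S|\le s$ or $S=[n]$. The arm $a$ maximizes $\hat u+\sum_{j\notin S}\theta_j+\bar w_S$, and it still does after the premium is added. Passing to the true means gives
$$g^S\le4\delta+\sum_{i\in S}e_i\le\sum_{i=1}^n(9\delta+e_i). \tag{13}$$

*Step 4: the cost of optimism.* Fix a victim $i$ and an arm $a$, and let $M_a$ be the number of regular rounds with target $a$. In the $q$-th such round, let $b_q$ be her arm, and let $I_q=U_i(a,b_q)=\max_bU_i(a,b)$ before the update. The sequence $I_q$ is nonincreasing, and $I_q\ge w_i(a)\ge v_i(a,b_q)$.

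If $2^k\le q<2^{k+1}$, the value $\bar w_i(a)$ in use is $I_{2^k}$ rounded up. Since $\lceil q/2\rceil\le2^k$, it is at most $I_{\lceil q/2\rceil}+2^{-J}$. The sum of $e_i$ over these $M_a$ rounds is therefore at most
$$\begin{aligned}
&2^{-J}M_a+2\sum_{q\le M_a}\big(I_q-w_i(a)\big)+\sum_{q\le M_a}\big(w_i(a)-v_i(a,b_q)\big)\\
&\qquad\le2^{-J}M_a+2\sum_{q\le M_a}\big(I_q-v_i(a,b_q)\big)\ \le\ 2^{-J}M_a+2h(M_a),
\end{aligned}$$
by Lemma 3. Since $\sum_aM_a\le T$, summing over $a$ gives
$$\sum_{t\text{ regular}}e_{i,t}\le1+2K^2+8K\sqrt{2\lambda T}. \tag{14}$$

*Step 5: conclusion.* By (10), the complement of $\mathcal E$ contributes at most $6$ to $\mathfrak R^i$. Combining (10), (11), (12) and (14),
$$\mathfrak R^i\le\frac{12KJR}\delta+9nKJ^2R+9\delta T+8K\sqrt{2\lambda T}+2K^2+7=\Gamma .$$
Using (13) in place of (12) multiplies each term by at most $n$. This gives $\mathfrak G^S\le n\Gamma$ for $|S|\le s$ and for $S=[n]$. ∎

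**Proof of Corollary 1.** With probability at least $1-1/T$, all $K$ upstream indices are accurate. On this event $U\ge u$, so in every round
$$\max\sigma\le\max\Big(U+\sum_i\theta_i\Big)=U(A)+\sum_i\theta_i(A).$$
Hence $r^{\rm up}\le U(A)-u(A)$. By Lemma 3, the total upstream regret is at most $h(T)=K+4\sqrt{2\lambda KT}$, whatever the offers. As $r^{\rm up}\ge0$, the same bound holds on every interval, which proves H2. Substituting this $R$ into $\Gamma$ and using $K\le T$ gives the stated order. ∎
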